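# A Cube-Root Law for Federated Learning over Random Access with Correlated Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-driven networks, clients become active together, and the server must assign its $B$ uplink slots without knowing who is active. In this paper, we determine how much coordination is needed to learn as fast as FedSGD with a scheduler that sees the active set. Coordination is measured by the number $r$ of handshakes preceding each upload. With independent activities, none is needed. With correlated activities, we show that the worst-case slowdown for smooth nonconvex objectives is $B/r^3$ for $1\le r\le B^{1/3}$, up to logarithmic factors. Importance-weighted FedSGD achieves this for every participation law. The lower bound holds for every learning algorithm and any given number of slots per handshake. About $B^{1/3}$ handshakes are therefore necessary and sufficient.

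*Federated Learning, Correlated Activity, Random Access, Lower Bounds*

## I. Introduction

A main attraction of federated learning (FL) is linear speedup: collecting updates from $B$ clients per round divides the number of rounds by $B$. This requires the $B$ clients to represent the population. In sensing networks, the server cannot simply choose them. Clients are activated by the events they observe, one event activates many clients, and simultaneous transmissions collide.

Harrak et al. [1] showed that importance weighting removes the bias caused by such participation. Their experiments also showed slower convergence when few clients can transmit at once, and they called for FL and the communication system to be designed jointly. In this paper, we determine the worst-case performance of the best joint design.

Our benchmark is FedSGD with a scheduler that observes the active set, selects $B$ of its members and weights them optimally. A real server must probe the active set instead. In a *handshake*, it invites groups of clients to send their identities in short collision slots, and it then adapts its next invitations to the outcome. We obtain three results.

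- With independent activities, a protocol without handshakes matches the scheduler up to a constant (Proposition 2).
- There are correlated laws for which the scheduler has speedup $\tilde\Omega(B)$, while no algorithm with $r$ handshakes has speedup above $\tilde O((r+1)^3)$ (Theorem 1). Grant-free access then gains essentially nothing from bandwidth.
- For every law, $r\ge1$ handshakes bring FedSGD within a factor $\tilde O(1+B/r^3)$ of the scheduler (Theorem 2). The protocol can be learned without knowing the law.

### A. Related Work

FL with general or correlated participation is analyzed in [1]–[3]. The recent analysis of non-stationary availability in [4] assumes independent clients and leaves correlation to future work. In [5], a communication constraint is imposed, but the server observes the available set, as our scheduler does. FL over multichannel ALOHA was proposed in [6]. Random access with correlated or heterogeneous activity is studied in [7]–[9], with throughput or collision probability as the objective. In contrast, we bound the number of learning rounds over all access protocols. We are not aware of an earlier bound on the feedback this requires.

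Several of our tools have earlier sources. Our variance criterion is the vector form of the worst-case error of [10], which was optimized by online gradient methods in [11]. Our protocol adapts ball acceleration for the softmax [12], [13] and its implementation by rejection sampling [14]. The exponent $2/3$ in that work is the origin of our cube root. It also governs the matrix-vector complexity of matrix games [15], [16], where the deterministic lower bound of [15] uses a telescoping construction.

Our lower bound uses pointer chasing [17], the notion of stable compression [18], extrapolation nodes of the type in [19], and chain functions [20], [21]. A weak signal spread over all components also appears in [22]. The main new difficulty is that the scheduler's sample must be hard to find and yet representative for *every* assignment of data to clients.

## II. System Model

Throughout, $c,C>0$ are absolute constants that may change between occurrences.

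### A. Federated Learning

A server and $M$ clients minimize $F=\frac1M\sum_{m=1}^M F_m$ over $\mathbb R^d$, starting from $w_0=0$. An output $w$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(w)\|^2\le\epsilon^2$.

**Assumption 1.** *The objective $F$ is $\beta$-smooth and $F(0)-\inf F\le\Delta$.*

**Assumption 2.** *Each $F_m$ is differentiable, with $\|\nabla F_m(w)-\nabla F(w)\|\le\sigma$ for all $w$. Given the past and the clients selected, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*

### B. Client Participation

As in [1], the active sets $\mathcal M_t\subseteq[M]$ are i.i.d. over communication rounds, with an arbitrary law $P$. Client $m$ is active with probability $p_m>0$. We write $n\le M$ for an upper bound on $|\mathcal M_t|$, and assume $B\le\min\{n,M/2\}$.

### C. Random Access

For each *slot*, the server announces a list of invited clients, and the active ones transmit. The server observes silence, a collision, or, if exactly one client transmits, its identity and message. Lists may be random, which covers ALOHA with arbitrary access probabilities.

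A round of an *$(r,Q)$-protocol* has $r+1$ phases:

- Each of the first $r$ phases is a handshake of $Q$ mini-slots, which carry only identities.
- The last phase has $B$ data slots, which carry gradients.

The lists of a phase are chosen simultaneously, using all earlier outcomes. The case $r=0$ is grant-free access.

Weighted FedSGD runs a fixed protocol afresh in each round and computes

$$w_t=w_{t-1}-\eta\sum_m a_{t,m}\,g_{t,m}.\tag{1}$$

Here $g_{t,m}$ is the stochastic gradient of client $m$ at $w_{t-1}$. The real weights $a_t$ are supported on the clients decoded in the data slots and do not depend on the gradients. With $u=(1/M,\dots,1/M)$, the bias and variance of random weights $a$ are

$$b(a)=\|\mathbb Ea-u\|_1,\qquad V(a)=\max_{\|v_m\|\le1}\mathbb E\Big\|\sum_m\Big(a_m-\frac1M\Big)v_m\Big\|^2,\tag{2}$$

where $v_1,\dots,v_M\in\mathbb R^M$.

A *scheduler* is any random vector $a$, jointly distributed with $\mathcal M\sim P$, that is supported on at most $B$ members of $\mathcal M$ and satisfies $\mathbb Ea=u$. Let $V^*$ be the infimum of $V(a)$ over schedulers. We always have $V^*\ge1/(3B)$ (Lemma 1), and linear speedup corresponds to $V^*=\tilde O(1/B)$.

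## III. Convergence Analysis

In this section, we study what an access protocol can lose relative to a scheduler. Proofs are given in the Appendix. We begin with the standard convergence bound.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\epsilon\le\sigma$ and $b(a)\le\epsilon/(8\sigma)$. For a suitable $\eta$, a uniformly chosen iterate among $w_0,\dots,w_{T-1}$ is $\epsilon$-stationary whenever*

$$T\ge\frac{16\beta\Delta}{\epsilon^2}\Big(1+\frac{16V(a)\sigma^2}{\epsilon^2}\Big).\tag{3}$$

Without correlation, observing the active set is worth only a constant.

**Proposition 2.** *If client activities are independent, there is a protocol with $r=0$, $b(a)=0$ and $V(a)\le25V^*$.*

For the correlated case, we allow any randomized *algorithm* that knows $P$, has unlimited memory and chooses its lists from the entire history. In each round, it may query exact values and gradients of the clients decoded in that round. The query points may be adaptive, and their number may have any bound independent of $d$. This includes local steps and variance reduction.

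**Theorem 1.** *Let $Q\ge B\ge2$, $r\ge0$ and $G=(r+1)^3\log^{12}B$. Suppose that $\epsilon^2\le c\min\{\beta\Delta,\sigma^2/G\}$. There exist $M$ and a law $P$ with*

$$V^*\le\frac{C\log^2B}{B},\qquad \log n\le C\log^4B\cdot\log\frac{Q(r+1)\beta\Delta\sigma^2}{\epsilon^4},\tag{4}$$

*such that every algorithm using $(r,Q)$-protocols needs at least*

$$\frac{c\,\beta\Delta\sigma^2}{G\,\epsilon^4}\tag{5}$$

*rounds to find an $\epsilon$-stationary point of some instance satisfying Assumptions 1 and 2. This remains true if the algorithm has $Q$ data slots and every slot decodes up to $Q$ simultaneous transmitters.*

The last statement covers the channel of [1], where a group is decoded if at most $M_{\max}$ of its members transmit. The law in Theorem 1 is invariant under a transitive group of permutations of the clients. Hence, the effective weights $c_m=\mathbb E[\mathbf 1\{m\in\mathcal M\}/|\mathcal M|]$ of [1] all equal $1/M$. The loss arises from correlation, although participation is unbiased.

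The scheduler behind (4) uses some negative weights. The proof also gives a law for which a plain average of $B$ scheduled clients has variance at most $2/B$, and the theorem holds with $G=\sqrt B\,(r+1)^3$. Matching even this scheduler requires $\Omega(B^{1/6})$ handshakes.

## IV. Mitigation via Handshakes

We now show that no participation law is substantially worse than the one in Theorem 1.

**Theorem 2.** *Let $P$ be any participation law, $r\ge1$, $\delta\in(0,1)$ and $\bar V\ge V^*$. There is an $(r,Q)$-protocol with $Q\le Cr^{10}\log^5(2n(1+\bar V)/\delta)$ whose weights satisfy*

$$b(a)\le\delta,\qquad V(a)\le C\Big(1+\frac{B\log^4(2nr)}{r^3}\Big)\bar V.\tag{6}$$

*A server whose only knowledge of $P$ is $n$ and $\bar V$ finds such a protocol with probability at least $0.99$, using $\mathrm{poly}(M,1+\bar V,1/\delta)$ pilot rounds in which no gradients are sent.*

The protocol assigns each client a feature vector and a price, which are dual variables for the variance and the bias. It then searches for active clients whose features balance. Each handshake samples clients along a segment in the dual space and implements one accelerated step. For a given feature accuracy, $r$ steps leave an error of order $r^{-3/2}$, whose square appears in (6).

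To combine the results, let $T^*=\frac{\beta\Delta}{\epsilon^2}(1+V^*\sigma^2/\epsilon^2)$ be the order of (3) for the best scheduler. Below, tildes hide powers of the logarithms of $B$, $Q$, $r$, $n$, $1+V^*$, $\sigma/\epsilon$ and $\beta\Delta/\epsilon^2$. They hide no further dependence on $M$ or $d$.

**Corollary 1.** *Let $r\ge1$ and $\epsilon^2\le\min\{\beta\Delta,\sigma^2\}$. For every $P$, there is a protocol with $r$ handshakes of $\tilde O(r^{10})$ mini-slots for which FedSGD finds an $\epsilon$-stationary point in $\tilde O((1+B/r^3)T^*)$ rounds. Conversely, for every $Q\ge B\ge2$ and all small enough $\epsilon$, there is a law for which every algorithm using $(r,Q)$-protocols needs $\tilde\Omega((B/r^3)T^*)$ rounds.*

The first claim follows from Proposition 1 and Theorem 2 with $\bar V=V^*$ and $\delta=\epsilon/(8\sigma)$. The second follows from Theorem 1 with $\epsilon\le\sigma/\sqrt B$.

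## V. Conclusion

Correlated participation can remove the linear speedup of FL over random access, even when it causes no bias. In the worst case, about $B^{1/3}$ handshakes are necessary and sufficient to match a scheduler.

The bounds agree only up to logarithms, and we have not optimized the number of mini-slots or pilot rounds. The hard law depends on $r$, $Q$ and $\epsilon$, and has an exponentially large population in a high-dimensional space. It remains open whether planar sensing models need fewer handshakes, and what the exponent is for schedulers with nonnegative weights.

## APPENDIX

Auxiliary notation is local to each proof.

### A. Preliminaries

**Lemma 1.** *If $a$ has at most $B$ nonzero entries, then $\mathbb E\|a\|^2\le6V(a)$. If also $\mathbb Ea=u$, then $\mathbb E\|a\|^2\le3V(a)$ and $1\le\mathbb E\|a\|_1^2\le3BV(a)$.*

*Proof.* Orthonormal $v_m$ give $V(a)\ge\mathbb E\|a-u\|^2\ge(M-B)/M^2\ge1/(2M)$. In general, $\|a\|^2\le2\|a-u\|^2+2/M$. In the unbiased case, $\mathbb E\|a\|^2=\mathbb E\|a-u\|^2+1/M$ and $\mathbb E\|a\|_1\ge1$. Finally, $\|a\|_1^2\le B\|a\|^2$. ∎

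**Lemma 2** (Online Gradient Descent [23])**.** *Let $\mathcal K$ be closed and convex, $z_1\in\mathcal K$, $\|g_i\|\le1$ and $z_{i+1}=\mathrm{Proj}_{\mathcal K}(z_i-hg_i)$. For every $z\in\mathcal K$,*

$$\sum_{i=1}^N\langle g_i,z_i-z\rangle\le\frac{\|z_1-z\|^2}{2h}+\frac{hN}2.$$

### B. Proofs of Propositions 1 and 2

For Proposition 1, condition on the past. Write $g=\sum_ma_{t,m}g_{t,m}$, $N=\|\nabla F(w_{t-1})\|$, $V=V(a)$ and $\delta=\epsilon/(8\sigma)\le1/8$. Since $\|\nabla F_m\|\le N+\sigma$, Lemma 1 gives

$$\mathbb E\|g-\nabla F\|^2\le V(N+\sigma)^2+6V\sigma^2\le2VN^2+8V\sigma^2.$$

Moreover,

$$\langle\nabla F,\mathbb Eg\rangle\ge N^2-\delta N(N+\sigma)\ge\tfrac34N^2-2\delta^2\sigma^2.$$

Choose $1/\eta=\beta(4+64V\sigma^2/\epsilon^2)\ge4\beta(1+2V)$. By smoothness,

$$\mathbb EF(w_t)\le F(w_{t-1})-\tfrac\eta2N^2+2\eta\delta^2\sigma^2+8\beta\eta^2V\sigma^2.$$

Summing over $t$, the average of $\mathbb EN^2$ is at most $2\Delta/(\eta T)+\epsilon^2/16+\epsilon^2/4\le\epsilon^2$. ∎

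For Proposition 2, take a scheduler $a^*$ with $24V(a^*)\le25V^*$, and let $q_m=\Pr(a_m^*\ne0)$. Then $q_m\le p_m$ and $\sum_mq_m\le B$. By Cauchy–Schwarz and Lemma 1,

$$\sum_m\frac1{M^2q_m}\le\mathbb E\|a^*\|^2\le3V(a^*).$$

Assign the clients greedily to $B$ slots so that the $q_m$ in each slot sum to at most $2$. Invite each client independently with probability $q_m/(4p_m)$. It is decoded with probability $s_m\ge q_m/8$, and then receives weight $1/(Ms_m)$. These weights are unbiased. The slots are independent and each decodes at most one client, so $V(a)\le\sum_m1/(M^2s_m)\le24V(a^*)$. ∎

### C. Proof of Theorem 1

Fix an integer $1\le k\le B$ and $\kappa\in(0,1/6]$. Set $\ell=k^4$ and $R=\ell(r+1)+1$. The horizon is $T=Kn_0$, with $K$ and $n_0$ specified in Step 6. The integers $q$, $D$ and $d_0$ below are then chosen in this order.

**1) The participation law.** Take orthonormal vectors $e_\star$ and $e_{j,x}$ for $0\le j<R$ and $x\in[q]$, and put $e_{R,x}=0$. A *link* is a pair $(0,x)$ in layer $0$, or a triple $(j,x,x')$ in layer $j\in[R]$, with $x,x'\in[q]$. Its vector is

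$$z_{(0,x)}=-e_\star+\frac{e_{0,x}}R,\qquad z_{(j,x,x')}=e_\star-e_{j-1,x}+e_{j,x'}.$$

A *label* consists of a tuple $\tau$ of between $1$ and $\ell$ links, with repetitions allowed, and a copy index in $[B]$. Let $z_\tau$ be the average of the vectors of these links. Then $\|z_\tau\|_1\le3$ and $\|z_\tau\|^2\le3$.

The clients are the points of $\{\pm1\}^D$. In each round, two objects are drawn independently.

- *The link set $E$.* Draw $x_0\in[q]$ and permutations $\pi_1,\dots,\pi_R$ of $[q]$, uniformly and independently. The set $E$ consists of $(0,x_0)$ and all links $(j,x,\pi_j(x))$.
- *The table.* Draw independent uniform sign vectors $\xi_1,\dots,\xi_D$, indexed by the basis above. Given these, assign to each label independently a client $y$ whose coordinates are independent, with means $\kappa\langle z_\tau,\xi_i\rangle$.

A label is active if all its links lie in $E$. The active set consists of the clients of the active labels, so we may take $n\le B(qR+2)^\ell$. Its law is invariant under flipping any coordinate of the cube.

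The client of each label is uniform. For two distinct labels with clients $y,y'$, the pairs $(y_i,y_i')$ are i.i.d., with

$$\mathbb E[y_iy_i']=\kappa^2\langle z_\tau,z_{\tau'}\rangle\in[-\tfrac1{12},\tfrac1{12}].\tag{7}$$

Let $x_j=\pi_j(x_{j-1})$. The *marked* links are $\alpha_0=(0,x_0)$ and $\alpha_j=(j,x_{j-1},x_j)$. By telescoping,

$$\frac12z_{\alpha_0}+\frac1{2R}\sum_{j=1}^Rz_{\alpha_j}=0.\tag{8}$$

Call an active label *ordinary* if it does not contain $\alpha_R$. The vector $h=e_\star+2R\sum_{j<R}e_{j,x_j}$ has inner product $1$ with the vector of every link in $E\setminus\{\alpha_R\}$. Hence,

$$\langle h,z_\tau\rangle=1\ \text{ for every ordinary label},\qquad\|h\|^2\le5R^3.\tag{9}$$

**2) The scheduler.** For $i\in[k]$, let

$$t_i=k^4/i^2,\qquad\ell_i=\lceil t_i\rceil,\qquad\omega_i=\prod_{j\ne i}\frac{\ell_i}{\ell_i-\ell_j}.$$

Note that $t_i\ge k^2$ and $|t_i-t_j|\ge2k$ for $j\ne i$. By Lagrange interpolation, $\sum_i\omega_ip(1/\ell_i)=p(0)$ for every polynomial $p$ of degree less than $k$. Moreover,

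$$|\omega_i|\le\Big(\frac{1+k^{-2}}{1-1/(2k)}\Big)^{k-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\le3\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le6.$$

Let $\mu$ be the distribution on marked links given by the coefficients in (8), and let $B'=\lfloor B/k\rfloor$. For each $i$, the scheduler draws $B'$ tuples from $\mu^{\otimes\ell_i}$, all independently. It gives all $kB'$ tuples distinct copy indices. Each tuple in group $i$ contributes weight $\omega_i/B'$ to its client. Since $\sum_i\omega_i=1$ and each selected client is uniform, $\mathbb Ea=u$.

Fix vectors $\|v_y\|\le1$ with mean $\bar v$. Let $W_s$ be the sum of the squared norms of the degree-$s$ Fourier coefficients of $y\mapsto v_y$, so that $\sum_sW_s\le1$. For two distinct labels, (7) gives

$$\mathbb E\langle v_y-\bar v,v_{y'}-\bar v\rangle=\sum_{s\ge1}W_s\kappa^{2s}\langle z_\tau,z_{\tau'}\rangle^s.$$

Condition on $E$, and let $Z_{i,s}=\mathbb E[z_\tau^{\otimes s}]$ for $\tau\sim\mu^{\otimes\ell_i}$. Expanding the square and adding nonnegative diagonal terms, we obtain

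$$\mathbb E\Big\|\sum_ya_yv_y-\bar v\Big\|^2\le\sum_i\frac{\omega_i^2}{B'}+\sum_{s\ge1}W_s\kappa^{2s}\Big\|\sum_i\omega_iZ_{i,s}\Big\|^2.\tag{10}$$

Expand $Z_{i,s}$ according to which of its $s$ factors use the same position of the tuple. A pattern with $j$ distinct positions has coefficient $\ell_i(\ell_i-1)\cdots(\ell_i-j+1)/\ell_i^s$. Thus $Z_{i,s}$ is the value at $1/\ell_i$ of a tensor-valued polynomial of degree less than $s$ that does not depend on $i$. Its constant term is $(\mathbb E_\mu z)^{\otimes s}$, which is zero by (8).

The terms $s\le k$ in (10) therefore vanish. Using $\|Z_{i,s}\|^2\le3^s$ for the others,

$$V^*\le\sum_i\frac{\omega_i^2}{B'}+\Big(\sum_i|\omega_i|\Big)^2(3\kappa^2)^{k+1}.\tag{11}$$

**3) Only ordinary labels are decoded.** An invitation list can test joint properties of links in different layers. We control this through a stability property. A map $W$ on sets of links is *stable* if $W(X)\subseteq X$, and $W(X')=W(X)$ whenever $W(X)\subseteq X'\subseteq X$.

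**Lemma 3.** *Let $W$ be stable, with $|W(X)|\le w<q-1$ for all $X$. For each $j\in[R]$,*

$$\Pr\big(\alpha_j\notin W(E)\text{ and }\alpha_{j'}\in W(E)\text{ for some }j'>j\big)\le\frac w{q-1-w}.$$

*Proof.* Call $E$ bad if the event holds. Consider the pairs $(E,x)$ with $E$ bad, $x\ne x_{j-1}$ and $(j,x,\pi_j(x))\notin W(E)$. Each bad $E$ belongs to at least $q-1-w$ pairs. Map a pair to the link set $E'$ obtained by exchanging $\pi_j(x)$ and $\pi_j(x_{j-1})$. Since $E$ is uniform, it suffices to show that each $E'$ has at most $w$ preimages.

Fix $E'$. A preimage is determined by $x$. Let $E^\circ$ be $E'$ without its marked link in layer $j$, and let $\lambda_x$ be the link of $E'$ leaving $x$ in that layer. Then $W(E)\subseteq E\cap E'=E^\circ\setminus\{\lambda_x\}$, so $W(E)=W(E^\circ\setminus\{\lambda_x\})$.

If $\lambda_x\notin W(E^\circ)$, stability gives $W(E^\circ)=W(E)$. This set contains a marked link of $E$ beyond layer $j$, which lies on the path of $E'$ through $\lambda_x$. In either case, $W(E^\circ)$ meets that path. The paths for different $x$ are disjoint, so at most $w$ values of $x$ are possible. ∎

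**Lemma 4.** *There is $q=\mathrm{poly}(\ell,r+1,Q,T)$ such that, for every fixed injective table, any strategy for one round decodes a non-ordinary label with probability at most $1/(10T)$.*

*Proof.* A *probe* is an ordered list of labels. Its answer is the first active label, if there is one. Replace each slot by parallel probes with independent uniform orderings of its list. Their answers are independent uniform samples from the $s$ transmitters.

Until $\min\{s,Q+1\}$ distinct labels have appeared, each sample is new with probability at least $1/(Q+1)$. Once they have appeared, the outcome of the slot is determined. Hence, a total of $N=\mathrm{poly}(r+1,Q,T)$ probes, in $r+1$ phases, reproduces all outcomes except with probability $1/(20T)$. Every decoded label is then the answer to a probe.

Fix the randomness of this probing strategy, and set $w=\ell N$. Suppose that some answer contains $\alpha_R$. As $R>\ell(r+1)$, there is a first phase $p$ in which the answer to some probe contains $\alpha_{j'}$ with $j'>\ell p$. This answer has at most $\ell$ links, so it misses some layer $j\in(\ell(p-1),\ell p]$. By the choice of $p$, no answer in an earlier phase contains $\alpha_j$.

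For this probe position, let $W(X)$ collect the links in its answer and in all answers of earlier phases, when the strategy runs on the link set $X$. Deleting other links changes none of these answers, by induction over phases. So $W$ is stable, and the event of Lemma 3 occurs.

There are at most $w$ choices of probe position and layer. Taking $q=1+w+20Tw^2$ completes the proof. ∎

Divide the $T$ rounds into $K$ epochs of $n_0$ rounds, and write $\phi_y=y/\sqrt D$. As $D\to\infty$, all $T$ tables are injective with probability tending to one.

Given the link sets, consider the Gram matrix of the vectors $\phi_y$ over all ordinary labels of an epoch. By (7) and the law of large numbers, it converges to a block diagonal matrix with one block per round,

$$\Gamma=\kappa^2Z^\top Z+\mathrm{diag}(1-\kappa^2\|z_\tau\|^2)\succ0,$$

where $Z$ has columns $z_\tau$. By (9), $(\mathbf 1^\top v)^2=\langle h,Zv\rangle^2\le5R^3\kappa^{-2}v^\top\Gamma v$ for all $v$. Hence, $\mathbf 1^\top\Gamma^{-1}\mathbf 1\le5R^3/\kappa^2$.

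Take minimum-norm solutions and fix $D$ large enough. With probability at least $9/10$, all tables are injective and each epoch $j$ has a vector $\zeta_j$ satisfying

$$\langle\zeta_j,\phi_y\rangle=1\ \text{ for all its ordinary labels},\qquad\|\zeta_j\|^2\le6n_0R^3/\kappa^2.\tag{12}$$

This completes the choice of $P$, which does not depend on the algorithm.

**4) The objective.** Let $x=(x_1,\dots,x_K)$ now denote a point with blocks in $\mathbb R^{d_0}$. Independently draw $\theta_j\sim\mathcal N(0,I/d_0)$ and $d_0\times D$ matrices $\Xi_j$ with i.i.d. $\mathcal N(0,\varsigma^2/d_0)$ entries. Call the draw *valid* if $\|\theta_j\|\in[0.99,1.01]$ and $\|\Xi_j\phi_y\|\le2\varsigma$ for all $j,y$. This has probability tending to one as $d_0\to\infty$.

Fix a smooth nondecreasing function $\gamma$ equal to $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\varrho(v)=v/\sqrt{1+\|v\|^2}$, $s_j=\langle\theta_j,\varrho(x_j)\rangle$ and $s_0=1$. Define

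$$f(x)=\frac{\|x\|^2}2-\sum_{j=1}^K\gamma(s_{j-1})(s_j+2),$$

$$f_y(x)=f(x)-\sum_{j=1}^K\chi_j(x)\langle\Xi_j\phi_y,\varrho(x_j)\rangle,$$

where

$$\chi_j(x)=\gamma(s_{j-1})\Big[1-\gamma\Big(\sum_{i\ge j}(8s_i-1)_+^2\Big)\Big].$$

Since $\sum_y\phi_y=0$, the average of the $f_y$ is $f$. A valid draw has three properties.

*(i) We have $f(0)-\inf f\le4K$, and $f$ is $L_0$-smooth for an absolute constant $L_0$.* Indeed, each term of the sum in $f$ lies in $[0,4]$, has a bounded Hessian and involves at most two consecutive blocks.

*(ii) We have $\|\nabla f_y-\nabla f\|\le C\varsigma$.* Both $\chi_j$ and $\nabla\chi_j$ vanish unless $s_{j-1}>1/4$ and $s_i<1/4$ for all $i\ge j$. At each point, this holds for at most one $j$. Moreover, $\|\nabla\chi_j\|\le C$, because the bracket has a nonzero gradient only where its inner sum is at most $1/2$.

*(iii) If $s_K<1/2$, then $\|\nabla f\|\ge c_0$ for an absolute constant $c_0>0$.* Take the first $j$ with $s_j<1/2$, and set $\nu=(1+\|x_j\|^2)^{-1/2}$. Then

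$$\nabla_jf=x_j-A\nu\big(\theta_j-s_j\varrho(x_j)\big),\qquad1\le A\le C_0:=1+4\|\gamma'\|_\infty.$$

The norm is at least $1$ if $\|x_j\|\ge2C_0+1$. Otherwise, working in a plane containing $\theta_j$ and $x_j$, the triple $(A,\theta_j,x_j)$ with $s_j\le1/2$ ranges over a fixed compact set. It suffices to exclude a zero on this set.

At a zero, $x_j=t\theta_j/\|\theta_j\|$ with $t=A\|\theta_j\|\nu^3>0$. The bound $s_j\le1/2$ gives $t\nu\le0.506$. Since $\nu^2=1-t^2\nu^2$, we get $\nu\ge0.86$ and $t\le0.59$. But $A\|\theta_j\|\nu^3\ge0.62$, a contradiction.

**5) Progress is limited to one block per epoch.** Let $\mathcal U_j$ be the open set where $s_i<1/8$ for all $i\ge j$. On $\mathcal U_j$, the terms with index greater than $j$ vanish, and the sums in $\chi_i$ for $i<j$ may be truncated at $j-1$. The two terms with index $j$ combine into

$$-\gamma(s_{j-1})\big(2+\langle\theta_j+\Xi_j\phi_y,\varrho(x_j)\rangle\big).$$

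Let $f_y^{(j)}$ be the function defined everywhere by this simplified formula. It depends only on $(\theta_i,\Xi_i)_{i<j}$ and $\theta_j+\Xi_j\phi_y$.

Consider an ideal run in which queries during epoch $j$ are answered using $f_y^{(j)}$. The run stops if a table is not injective or a non-ordinary label is decoded. The current link set is independent of the past, the objective and the current table. By Lemma 4, the second kind of stop has probability at most $1/10$.

Condition on the algorithm's randomness, and on link sets and tables satisfying (12). Let $\Pi_j$ be the orthogonal projection onto $\zeta_j^\perp$. For every ordinary label of epoch $j$,

$$\theta_j+\Xi_j\phi_y=Y_j+\Xi_j\Pi_j\phi_y,\qquad Y_j=\theta_j+\frac{\Xi_j\zeta_j}{\|\zeta_j\|^2}.$$

The matrix $\Xi_j\Pi_j$ is independent of $(\theta_j,Y_j)$. Put $v_j=\varsigma^2/\|\zeta_j\|^2$. By Gaussian conditioning,

$$\theta_j=\frac{Y_j}{1+v_j}+N_j,$$

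where $N_j$ is a centered Gaussian with covariance at most $I/d_0$, independent of $(Y_j,\Xi_j\Pi_j)$. Consequently, the ideal run up to the end of epoch $j$ is independent of $N_j$ and of $(\theta_i)_{i>j}$.

Suppose that $n_0\le\kappa^2\varsigma^2/(6144R^3)$, so that $v_j\ge1024$. The vector $Y_j/(1+v_j)$ has covariance $I/(d_0(1+v_j))$. Its norm is therefore at most $1/16$ with probability tending to one as $d_0\to\infty$.

At a query in epoch $j$, the variables $\langle N_j,\varrho(x_j)\rangle$ and $s_i$, $i>j$, are conditionally centered Gaussians with variance at most $1/d_0$. The number of queries is bounded independently of $d_0$. Thus, for large $d_0$ and outside an event of probability $1/10$, the draw is valid, every query in epoch $j$ lies in $\mathcal U_j$, and the output, if reached, lies in $\mathcal U_K$.

When none of the three exceptional events occurs, the ideal and real runs coincide, by induction over queries. Averaging over the draw, some valid instance has $\|\nabla f\|\ge c_0$ at the output with probability at least $1/2$.

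**6) Scaling.** Set $\lambda=2\epsilon L_0/(c_0\beta)$ and $F_y(w)=(\beta\lambda^2/L_0)f_y(w/\lambda)$. For a small enough $c$, choose

$$K=\Big\lfloor\frac{c\beta\Delta}{\epsilon^2}\Big\rfloor,\qquad\varsigma=\frac{c\sigma}\epsilon,\qquad n_0=\Big\lfloor\frac{\kappa^2\varsigma^2}{6144R^3}\Big\rfloor.$$

By (i) and (ii), Assumptions 1 and 2 hold. After $T=Kn_0$ rounds, the output satisfies $\mathbb E\|\nabla F\|^2\ge2\epsilon^2$. If $K,n_0\ge1$, then $T\ge c\kappa^2\beta\Delta\sigma^2/(R^3\epsilon^4)$.

Take $k=\lceil\log B\rceil$ and $\kappa=1/6$. Then $R^3\le CG$, and the condition on $\epsilon$ ensures $K,n_0\ge1$. This proves (5). Equation (11) gives $V^*\le108k^2/B$, and $n\le B(qR+2)^\ell$ gives the rest of (4).

For the variant stated after the theorem, take $k=1$ and $\kappa=B^{-1/4}/6$. Then $\omega_1=1$, the scheduler is a plain average, and (11) is at most $2/B$. ∎

### D. Proof of Theorem 2

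Let $\mathbb B$ be the Euclidean unit ball. Set $\eta=C_1r^{-3/2}\log^2(2nr)$, where $C_1$ is a large enough constant, so that in particular $\eta\ge r^{-3/2}$.

**1) Searching the active set.**

**Lemma 5.** *Let $\psi_1,\dots,\psi_M$ be known convex functions whose subgradients have norm at most $1$ on $5\mathbb B$. Write $\psi_A=\max_{m\in A}\psi_m$, and let $H\ge1$. There is a procedure with $r$ handshakes of $O(r^{13/2}(Hr^{3/2}+\log n)\log(2r))$ mini-slots with the following property. For every nonempty active set $S$ with $|S|\le n$ and $|\psi_S(0)|\le H$, with probability at least $1-10^{-3}r^{-4}$, the set $A$ of decoded clients is nonempty and*

$$\min_{\theta\in\mathbb B}\psi_A(\theta)\ge\inf\psi_S-\eta.$$

*Proof.* Let $\rho=4r^{-3/2}\log(r+1)$ and $N=r^5$. Define

$$f(z)=\rho\log\sum_{m\in S}e^{\psi_m(z)/\rho},\qquad\pi_z(m)=e^{(\psi_m(z)-f(z))/\rho}\quad(m\in S).$$

The function $f$ is convex, and $\psi_S\le f\le\psi_S+\rho\log n$. If $m\sim\pi_z$, the mean of a subgradient of $\psi_m$ at $z$ is a subgradient of $f$.

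*The iteration.* Start with $x_0=v_0=0$. In stage $k=0,\dots,r-1$, let $\mathcal K_k=[x_k,v_k]+\rho\mathbb B$ and $z_1=x_k$. For $i=1,\dots,N$, sample $m_i\sim\pi_{z_i}$, take $h_i\in\partial\psi_{m_i}(z_i)$, and set $z_{i+1}=\mathrm{Proj}_{\mathcal K_k}(z_i-10h_i/\sqrt N)$. Then put

$$x_{k+1}=\frac1N\sum_{i=1}^Nz_i,\qquad g_k=\frac1N\sum_{i=1}^Nh_i,\qquad v_{k+1}=\mathrm{Proj}_{\mathbb B}\Big(v_k-\frac{g_k}{\sqrt r\,\|g_k\|}\Big),$$

with $v_{k+1}=v_k$ if $g_k=0$. Since $\|x_k\|\le1+k\rho$ and $r\rho\le4$, we have $\mathcal K_k\subseteq5\mathbb B$.

*One handshake implements one stage.* Choose $O(r^{3/2})$ points on $[x_k,v_k]$ such that every $z\in\mathcal K_k$ is within $2\rho$ of one of them. For such a point $\bar z$ and an integer $j$, invite each client independently with odds $e^{\psi_m(\bar z)/\rho-j}$. Given that exactly one client transmits, its law is $\pi_{\bar z}$.

For $j=\lceil f(\bar z)/\rho\rceil$, the odds of the active clients sum to some $W\in(1/e,1]$. The slot then succeeds with probability at least $We^{-W}\ge e^{-2}$.

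A *trial* uses one mini-slot for every integer $|j|\le(H+5)/\rho+\log n+1$ and keeps the first success. To sample from $\pi_z$, accept this client with probability

$$e^{(\psi_m(z)-\psi_m(\bar z))/\rho-2}\in[e^{-4},1].$$

An accepted client has law $\pi_z$. Reserve $O(\log(2r))$ independent trials for each pair $(\bar z,i)$. All their lists are known at the start of the stage. The procedure thus agrees with one that has exact samples, except with probability $10^{-4}r^{-4}$.

*Analysis.* For each stage, define the affine function with gradient $g_k$,

$$L_k(z)=\frac1N\sum_{i=1}^N\big[f(z_i)+\langle h_i,z-z_i\rangle\big].$$

Let $\tau=Cr^{-5/2}\log(2r)$ and $e_0=C\rho\log(2nr)$. Except with probability $2\cdot10^{-4}r^{-4}$, every sample satisfies $f(z_i)\le\psi_{m_i}(z_i)+e_0$, and for all $k$,

$$\min_{\mathcal K_k}L_k\overset{(i)}\ge f(x_{k+1})-\tau,\qquad L_k(x_k)\overset{(ii)}\le f(x_k)+\tau,\qquad L_k\overset{(iii)}\le\psi_A+e_0.$$

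The bound on the samples follows from $\Pr(f(z_i)-\psi_{m_i}(z_i)>e_0)\le ne^{-e_0/\rho}$, and it implies (iii) by convexity. Inequality (i) follows from Lemma 2 and Jensen's inequality. Inequality (ii) follows from Azuma's inequality for the centered variables $\langle h_i,x_k-z_i\rangle$.

Fix $\theta\in\mathbb B$ and set $\gamma_k=f(x_k)-\psi_A(\theta)-e_0-2k\tau$. The first sample, taken at $0$, gives $\gamma_0\le1$. Combining (i) on $x_k+\rho\mathbb B$ with (ii), and (i) at $v_k$ with (iii), yields

$$\rho\|g_k\|\le\gamma_k-\gamma_{k+1},\qquad\gamma_{k+1}\le\langle g_k,v_k-\theta\rangle.\tag{13}$$

Suppose that $\gamma_r>0$. Then all $\gamma_k$ are positive, and so are the numbers $y_k=\langle g_k,v_k-\theta\rangle/\|g_k\|$. By (13), $\gamma_{k+1}\le\gamma_k/(1+\rho/y_k)$. By Lemma 2, $\sum_ky_k\le\sqrt r$. Since $y\mapsto\log(1+\rho/y)$ is convex and decreasing,

$$\gamma_r\le(1+\rho\sqrt r)^{-r}\le(r+1)^{-3/2}.$$

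The last step uses $\rho\sqrt r\le3$ and $\log(1+t)\ge3t/8$ on $[0,3]$. In all cases, $f(x_r)-\psi_A(\theta)\le r^{-3/2}+e_0+2r\tau\le\eta$, as required. ∎

**2) Competing with the scheduler for fixed multipliers.** Let $\mathcal S=\{\Sigma\succeq0:\Sigma_{mm}\le1\ \forall m\}$, so that $V(a)=\max_{\Sigma\in\mathcal S}\mathbb E(a-u)^\top\Sigma(a-u)$. Set

$$\nu=8\Big(\frac1B+203\eta^2\Big),\qquad U=7B\nu\bar V,\qquad\Lambda=\frac{2U}\delta,\qquad\bar s=2B(1+\Lambda).$$

For $\Sigma\in\mathcal S$ and $\lambda\in[-\Lambda,\Lambda]^M$, define

$$J_{\Sigma,\lambda}(a)=\frac12(a-u)^\top\Sigma(a-u)+\frac{\|a\|_1^2}B-\langle\lambda,a-u\rangle.$$

**Lemma 6.** *Given $(\Sigma,\lambda)$, there is a procedure with $r$ handshakes of $O(r^{10}\log^4(2n)\log\bar s)$ mini-slots that does not use $P$. Its output $\hat a$ is supported on decoded clients and satisfies $\|\hat a\|_1\le\bar s$ and $\mathbb EJ_{\Sigma,\lambda}(\hat a)\le U$.*

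*Proof.* Write $J=J_{\Sigma,\lambda}$ and $\Sigma=\Phi^\top\Phi$, with columns $\|\phi_m\|\le1$. For each power of two $s\in[1,\bar s]$ and each power of two $R\in(sr^{-3/2}/2,\,2s]$, let

$$h_m(\theta)=\langle\theta,\Phi u\rangle+s\,|\lambda_m-\langle\theta,\phi_m\rangle|,\qquad\psi_m(z)=\frac{\|Rz\|^2/4+h_m(Rz)}{7Rs}.$$

Each $h_m$ is $2s$-Lipschitz, so the $\psi_m$ satisfy the subgradient condition of Lemma 5. Run that procedure in parallel for all $(s,R)$, with $H=(2+\nu)r^{3/2}$. Since $\nu\le C\log^4(2n)$, the number of mini-slots is as claimed. Let $A$ be the set of all decoded clients. Output a minimizer $\hat a$ of $J$ among vectors supported on $A$ with $\|a\|_1\le\bar s$.

Fix the active set $S$. Let $a^\circ$ minimize

$$J^\circ(a)=\|\Phi(a-u)\|^2+\nu\|a\|_1^2-\langle\lambda,a-u\rangle$$

among vectors supported on $S$. We claim that

$$\mathbb E[J(\hat a)\mid S]\le J^\circ(a^\circ)+\nu.\tag{14}$$

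This is immediate if $S$ is empty. Otherwise, let $s$ be the least power of two with $s\ge\max\{1,\|a^\circ\|_1\}$. Comparison with $a=0$ gives $\nu\|a^\circ\|_1^2\le1+\Lambda\|a^\circ\|_1$, so $s\le\bar s$. First-order optimality gives

$$|\lambda_m|\le(4+2\nu)s\qquad(m\in S).\tag{15}$$

Hence, $|\psi_S(0)|\le H$ in all runs with this $s$. There are at most $10r$ such runs. They all succeed except with probability $p\le1/(100r^3)\le\min\{1,\nu\}/100$.

Suppose that they succeed, and write $h_X=\max_{m\in X}h_m$. For nonempty $X$ and $t>0$, convex duality gives

$$\min_{\substack{\mathrm{supp}\,a\subseteq X\\\|a\|_1\le s}}\big\{t\|\Phi(a-u)\|^2-\langle\lambda,a\rangle\big\}=-\min_\theta\Big\{\frac{\|\theta\|^2}{4t}+h_X(\theta)\Big\}.\tag{16}$$

Let $\theta_A$ minimize $\|\theta\|^2/2+h_A(\theta)$. Then $\|\theta_A\|\le2s$, so one of the radii satisfies $\|\theta_A\|\le R\le2\|\theta_A\|+sr^{-3/2}$. By Lemma 5,

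$$\frac{\|\theta_A\|^2}4+h_A(\theta_A)\ge\min_\theta\Big\{\frac{\|\theta\|^2}4+h_S(\theta)\Big\}-7Rs\eta.$$

Moreover, $7Rs\eta\le\|\theta_A\|^2/4+203s^2\eta^2$. Applying (16) with $(X,t)=(A,1/2)$ and $(S,1)$, we obtain

$$J(\hat a)\le J^\circ(a^\circ)-\nu\|a^\circ\|_1^2+\frac{\nu s^2}8\le J^\circ(a^\circ)+\nu-\frac{\nu s^2}8,$$

where we used $s^2\le4(1+\|a^\circ\|_1^2)$.

If a run fails, (15) still gives $J(\hat a)\le J(0)\le J^\circ(a^\circ)+(5+2\nu)s^2$. Since $p(5+2\nu)\le(1-p)\nu/8$, this proves (14).

Every scheduler $a^*$ is unbiased and satisfies $J^\circ(a^\circ)\le J^\circ(a^*)$. By (14) and Lemma 1,

$$\mathbb EJ(\hat a)\le V(a^*)+\nu\,\mathbb E\|a^*\|_1^2+\nu\le(1+6B\nu)V(a^*).$$

Taking the infimum over schedulers proves the lemma. ∎

**3) Learning the multipliers.** In pilot round $t\le N_0$, run Lemma 6 with $(\Sigma_t,\lambda_t)$ and obtain $\hat a_t$. Update the multipliers by projected online gradient ascent on the affine function $(\Sigma,\lambda)\mapsto J_{\Sigma,\lambda}(\hat a_t)$. Its $O(M^2)$ coefficients and the diameter of its domain are bounded by $\mathrm{poly}(M,1+\bar V,1/\delta)$.

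After the pilot, produce $\hat a$ in each round by choosing $t\in[N_0]$ uniformly and running Lemma 6 with $(\Sigma_t,\lambda_t)$. For some $\xi=\mathrm{poly}(M,1+\bar V,1/\delta)/\sqrt{N_0}$, with probability at least $0.99$ over the pilot,

$$\max_{\Sigma,\lambda}\mathbb EJ_{\Sigma,\lambda}(\hat a)\overset{(i)}\le\max_{\Sigma,\lambda}\frac1{N_0}\sum_tJ_{\Sigma,\lambda}(\hat a_t)+\xi\overset{(ii)}\le\frac1{N_0}\sum_tJ_{\Sigma_t,\lambda_t}(\hat a_t)+2\xi\overset{(iii)}\le U+3\xi.$$

Here the expectation is over a fresh round. Step (i) follows from Azuma's inequality applied to each coefficient, (ii) from Lemma 2, and (iii) from Lemma 6 and Azuma's inequality. Since $U\ge1$, a polynomial $N_0$ makes the right side at most $2U$. Evaluating the maximum on the left gives

$$\frac12V(\hat a)+\frac{\mathbb E\|\hat a\|_1^2}B+\Lambda\,b(\hat a)\le2U.\tag{17}$$

**4) Granting the data slots.** We finish with Maurey's sampling argument. If $\hat a=0$, set $a=0$. Otherwise, draw $B$ clients independently with probabilities $|\hat a_m|/\|\hat a\|_1$. Each draw of $m$ contributes $\mathrm{sign}(\hat a_m)\|\hat a\|_1/B$ to $a_m$. These clients are known to be active, and each is granted its own data slot.

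Given $\hat a$, the weights have mean $\hat a$, and $\sum_ma_mv_m$ has variance at most $\|\hat a\|_1^2/B$ whenever $\|v_m\|\le1$. By (17),

$$b(a)\le\frac{2U}\Lambda=\delta,\qquad V(a)\le V(\hat a)+\frac{\mathbb E\|\hat a\|_1^2}B\le4U.$$

Substituting the values of $U$, $\nu$ and $\eta$ yields (6). ∎
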